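\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}

\title{Private Learning on Hidden Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gade and Vaidya showed that agents on a network of vertex connectivity greater than $t$ can minimize the sum of their objective functions so that the observations of any $t$ curious agents are compatible with every other choice of objectives having the same sum. Their guarantee protects neither the network nor the sum. Under the same connectivity condition, we give an exactly convergent algorithm that is perfectly private for the individual objectives and for the network. The distribution of everything a coalition observes is determined by its own objectives, its own neighbor lists, and the sum. When more than $2t$ agents are known to take part, the algorithm also hides the number and identities of the remaining agents. For strongly convex problems a variant then reveals only the minimizer, up to an arbitrarily small statistical distance. We use no computational assumption and no trusted setup. The connectivity condition is necessary, and so is the majority condition for hiding the sum. These are feasibility results: hiding an arbitrary network takes our algorithm at least exponential communication.
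\end{abstract}

\section{Introduction}

When organizations train a model together, their data is only one of the things they may need to protect. The fact that a clinic takes part in a study, or that two banks exchange messages, can be as sensitive as any record. Distributed optimization tends to expose such facts, because the values an agent receives depend on the routes they have traveled.

Gade and Vaidya \cite{GV} protect the objective functions by \emph{function sharing}, an adaptation of secure summation \cite{AKL}. Neighbors exchange masks that cancel in the aggregate, and then run distributed gradient descent. The main result \cite[Theorem 3]{GV} concerns a coalition of $t$ passive adversaries on a network of vertex connectivity greater than $t$. It says that any objectives of the other agents with the correct sum could have produced the coalition's observations. Gupta, Gade, Chopra and Vaidya \cite{GGCV} strengthened this to a relative entropy bound for polynomial coefficients of the objectives. They describe revealing only the minimizer as the ideal, and as difficult to guarantee. For averaging bounded real numbers, Gupta, Katz and Chopra \cite{GKC} obtain perfect privacy with masks taken modulo one. Applying their protocol to the gradients at each iteration gives perfect privacy of the individual objectives. All of these guarantees compare executions on one fixed network.

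Protection of the network itself is studied in cryptography as \emph{topology-hiding computation} \cite{MOR}. It is possible on all graphs under computational assumptions \cite{ALM}, but not in general without them \cite{HJ,BBCMM}. Ball et al.\ \cite{Ball} obtain unconditional anonymous broadcast against one adversary on all $2$-connected graphs. Banoun, Boyle and Cohen \cite{BBC24} give perfectly private broadcast on certain subgraphs of wheels, in some cases with an unknown number of nodes, and tolerate several adversaries on friendship graphs. Their later work on graphs of diameter two assumes key agreement \cite{BBC26}. We know of no published unconditional protocol, even for broadcasting one bit, that covers all $(t+1)$-connected graphs for some $t\ge2$.

This leads to the question studied here: \emph{is the connectivity that hides the objectives already enough to hide the network and its membership, with no leakage at all?}

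\subsection{Contributions}
\begin{enumerate}
\item We strengthen the conclusion of \cite[Theorem 3]{GV} under the same connectivity condition, using a different algorithm. The coalition's view has the \emph{same distribution} for all objectives with a given sum and all admissible networks that fit the coalition's own data. If more than $2t$ agents are known to take part, these networks may have different vertex sets (Theorem~\ref{th:main}). Convergence is exact (Theorem~\ref{th:conv}).
\item The main tool is a perfectly topology-hiding summation protocol for $(t+1)$-connected networks, for every $t$ (Theorem~\ref{th:sum}). It works over compact Abelian groups, so real gradients need no rounding.
\item With more than $2t$ agents and a strongly convex aggregate, we also hide the aggregate apart from its minimizer (Theorem~\ref{th:min}). Neither the connectivity condition nor this last majority condition can be weakened (Proposition~\ref{pr:loss}).
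\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prob} sets out the model. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:res} proves their guarantees and limits.

\subsection{Notation}
Agents carry distinct labels from $\U=\{1,\dots,N\}$. The network is an undirected graph $G$ with vertex set $\V\subseteq\U$, and $S=|\V|$. The word \emph{agent} always means an element of $\V$; other labels are \emph{absent}. For a graph $H$, we write $V(H)$ for its vertex set and $\Nb_H(v)$ for the neighbors of $v$, with $\Nb_H(v)=\emptyset$ if $v\notin V(H)$. An agent $v$ \emph{agrees with} $H$ if $\Nb_H(v)=\Nb_G(v)$.

The symbol $\Gamma$ denotes a compact metrizable Abelian group. In our applications it is a finite group or a torus. \emph{Uniform} refers to Haar probability measure on a group or on a coset of a closed subgroup. In particular, variables are uniform subject to a prescribed sum when all but one of them are independent and uniform.

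\section{Problem Formulation}\label{sec:prob}

Agent $v$ holds a private objective $f_v:\mathbb R^D\to\mathbb R$. The agents seek a minimizer $x^*$ over $\X$ of the aggregate $f=\sum_{v\in\V}f_v$. We write $f^*=f(x^*)$.

\begin{assumption}[Objectives]\label{as:obj}
The set $\X\subset\mathbb R^D$ is public, nonempty, convex and compact. Each $f_v$ is differentiable, and $f$ is convex.
\end{assumption}

Fix $t\ge1$. Following \cite{GV}, a graph is \emph{$t$-admissible} if its vertex connectivity exceeds $t$. That is, it has at least $t+2$ vertices and stays connected when any $t$ or fewer are deleted. Every degree is then at least $t+1$.

\begin{assumption}[Network]\label{as:net}
The network $G$ belongs to a public family $\GG$ of $t$-admissible graphs on subsets of $\U$, and at least one of the following holds.
\begin{enumerate}[label=(\Alph*),nosep]
\item Every graph in $\GG$ has more than $2t$ vertices.
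\item All graphs in $\GG$ have the same vertex set.
\end{enumerate}
\end{assumption}

The setting of \cite{GV} is $\GG=\{G\}$. Case (B) allows all $t$-admissible graphs on a known set of agents, for any $t\le S-2$. Case (A) allows the set of agents to be unknown as well.

Besides the public data, an agent knows only its label, its objective and the labels of its neighbors. Agents have independent private randomness. They communicate in synchronous rounds over reliable private links, and messages may contain real numbers, as in \cite{GV}.

\subsection{Adversary Model}
A \emph{coalition} is a nonempty set $\A\subset\V$ of at most $t$ agents. The agents in $\A'=\V\setminus\A$ are \emph{good}. Coalition members follow the protocol, pool their information and have unlimited computing power. Their \emph{view} consists of their inputs, neighbor lists and random choices, and all messages they receive, with sender and round. In our algorithms all agents hold the same iterates, so the view includes the iterates of the good agents.

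\subsection{Privacy Definitions}
An \emph{instance} is a network in $\GG$ together with objectives for its agents. Two instances \emph{match on $\A$} if every $a\in\A$ is an agent in both, with the same objective and the same neighbors.

\begin{definition}[Privacy]\label{def:priv}
An algorithm is \emph{perfectly private} if, for every coalition $\A$, the view of the entire execution has the same law in any two instances that match on $\A$ and have the same aggregate.
\end{definition}

\begin{definition}[Privacy of the aggregate]
On a class of instances with unique minimizers, an algorithm is \emph{$\epsilon$-private given the minimizer} if, for every coalition $\A$, the laws of the view are within total variation distance $\epsilon$ in any two instances that match on $\A$ and have the same minimizer.
\end{definition}

\subsubsection*{A Motivating Example}
\begin{example}
Masks alone do not hide a network. Let $S\ge4$ agents on a ring mask real inputs with independent Gaussian masks on the links. Each then repeatedly averages its value with those of its two neighbors. The value of a fixed agent after $k$ rounds is a linear combination of the $k$th powers of the eigenvalues $(1+2\cos(2\pi j/S))/3$. The largest eigenvalue below one, given by $j=1$, almost surely has a nonzero coefficient. The agent can therefore recover $S$ from its own values, however large the masks are.
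\end{example}

\section{Privacy Preserving Distributed Optimization Algorithm}\label{sec:alg}

Suppose that each agent $v$ holds an input $s_v\in\Gamma$, and let $\sigma=\sum_{v\in\V}s_v$. We first build a protocol $\textsc{Sum}(r)$ that delivers $\sigma$ to a given label $r$, if $r$ is an agent. Every step follows a public schedule and uses fresh randomness. Absent labels do nothing.

\subsection{Elementary Steps}
\begin{description}
\item[\textnormal{\textsc{Share}.}] Each agent $v$ sends an independent uniform mask $R_{v,u}\in\Gamma$ to each neighbor $u$, and computes
\[
\hat s_v=s_v+\sum_{u\in\Nb_G(v)}(R_{u,v}-R_{v,u}).
\]
This is the masking step of \cite{AKL,GV,GKC}. It preserves the total $\sigma$.

\item[\textnormal{$\textsc{Collect}(T,u)$.}] Here $T$ is a public tree on a subset of $\U$, rooted at $u$. It need not be a subgraph of $G$. All agents run \textsc{Share}. In order of decreasing depth, each agent $v$ in $T$ adds to $\hat s_v$ whatever it has received from its children. It sends the result to its parent if it has one and that parent is its neighbor in $G$. If $T$ is a spanning tree of $G$, the result at $u$ is $\sigma$.

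\item[\textnormal{$\textsc{Move}(W)$.}] Here $W\subseteq\U$ is public, and every agent outside $W$ must have a neighbor in $W$. All agents run \textsc{Share}. Each agent $v\notin W$ sends one piece to each neighbor in $W$, the pieces being uniform subject to having sum $\hat s_v$. Its new value is zero. The new value of an agent $w\in W$ is $\hat s_w$ plus the pieces it receives. The total is again preserved.
\end{description}

\subsection{Summation on a Hidden Network}

\paragraph{Small networks.} Suppose that (A) fails, so that $\V$ is public and $S\le2t$. We take $\U=\V$. For every $W\subseteq\V\setminus\{r\}$ of size $t+1$, the agents run $\textsc{Move}(W)$ on their original inputs. This is allowed because fewer than $t$ agents lie outside $W$. Each member of $W$ adjacent to $r$ then sends its new value to $r$. The receiver outputs the sum of the values for the first $W$ contained in $\Nb_G(r)$. This defines $\textsc{Sum}(r)$ for small networks.

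\paragraph{Large networks.} Now assume (A). We run one summation for each candidate network, and agents spoil with noise the runs that contradict their neighbor lists. Two difficulties arise. First, the receiver must not see which run succeeded. It will therefore add up the results of all runs, and the correct run will cancel whatever the others deliver. Second, a candidate that differs from $G$ only on links inside $\A$ is spoiled only by adversaries, who know their own noise. We handle this with \emph{tags}, based on Shamir's polynomials \cite{Shamir}, which force a good agent to spoil every such run.

Fix a prime $q$ with $N<q\le2N$, and regard labels as nonzero elements of $\mathbb F_q$. Let $\PP$ be the space of polynomials over $\mathbb F_q$ of degree at most $t$ with constant term zero. For each $H\in\GG$ and each $B\subset V(H)$ with $|B|=t$, fix the following.
\begin{itemize}
\item A spanning tree $T_{H,B}$ of $H$ in which no edge has both ends in $B$. To obtain one, take a spanning tree of $H-B$ and attach each vertex of $B$ to a neighbor outside $B$.
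\item The Lagrange interpolation functional on vectors $p\in\mathbb F_q^{V(H)}$,
\[
\Lambda_{H,B}(p)=\sum_{u\in V(H)\setminus B}\lambda_u\,p(u),\qquad
\lambda_u=\prod_{u'\in V(H)\setminus(B\cup\{u\})}\frac{u'}{u'-u}\ne0 .
\]
Since $|V(H)\setminus B|\ge t+1$, it vanishes on the values of every polynomial in $\PP$.
\end{itemize}

A \emph{hypothesis} is a pair $h=(H,P)$, where $H\in\GG$ contains $r$ and $P=(P_B)_B$ assigns a polynomial in $\PP$ to each $t$-subset $B$ of $V(H)$. We write $P(v)$ for the tuple $(P_B(v))_B$.

For each such $H$, fix a closed walk from $r$ around a spanning tree of $H$. Its length is $\ell=2|V(H)|-2$. Traversing it three times gives a walk $v_0,v_1,\dots,v_{3\ell}$ with $v_{3\ell}=r$; we suppress the dependence of $\ell$ and $v_j$ on $H$. A \emph{slot} is a pair $(h,j)$ with $0\le j\le3\ell$, and its \emph{owner} is $v_j$. For each $v\in V(H)$, the first slot of $h$ owned by $v$ is called \emph{special}. Special slots have $j<\ell$.

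For every hypothesis $h'=(K,Q)$ we define a public set of slots $\Lv(h')$. It will be the set of slots whose contributions reach $r$ when $h'$ is correct. A slot $(h,j)$, with $h=(H,P)$, belongs to $\Lv(h')$ if
\begin{enumerate}[label=(L\arabic*),nosep]
\item $\Nb_K(v_i)=\Nb_H(v_i)$ for $j<i\le3\ell$, and
\item $Q(v_i)=P(v_i)$ for $j<i\le2\ell$.
\end{enumerate}
Condition (L2) is empty unless $j<2\ell$. In that case (L1) covers the whole third traversal. This forces $K=H$, since $K$ is connected, and so (L2) compares tuples of the same kind. For a special slot, (L2) covers the whole second traversal and forces $Q=P$. Hence
\begin{equation}\label{eq:special}
\text{a special slot of $h$ belongs to $\Lv(h')$ if and only if $h=h'$.}
\end{equation}

\begin{algo}[$\textsc{Sum}(r)$ for large networks]\label{alg:sum}\leavevmode

\emph{Phase 1: tags.} For each pair $(H,B)$, each agent $v$ draws $p_v\in\mathbb F_q^{V(H)}$ as follows.
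\begin{itemize}[nosep]
\item If $v$ agrees with $H$, then $p_v$ lists the values of a uniform polynomial in $\PP$.
\item If $v$ disagrees with $H$ and $v\in B$, then $p_v$ is uniform subject to $\Lambda_{H,B}(p_v)=1$.
\item If $v$ disagrees with $H$ and $v\notin B$, then $p_v$ is uniform.
\end{itemize}
For each $u\in V(H)$, the agents run $\textsc{Collect}(T_{H,B},u)$ over $\mathbb F_q$ on the inputs $p_v(u)$. If $u$ is an agent, its result is its tag $\rho_{H,B}(u)$. An agent $v$ \emph{accepts} $h=(H,P)$ if it agrees with $H$ and $\rho_{H,B}(v)=P_B(v)$ for all $B$. Otherwise it \emph{rejects} $h$.

\emph{Phase 2: sharing.} For each hypothesis $h$, the agents run \textsc{Share} over $\Gamma$. Agent $v$ enters $s_v$ if it accepts $h$, and a fresh uniform element otherwise. Call its result $w_v^h$.

\emph{Phase 3: delivery.} Each agent $v$ draws an independent uniform $z_e\in\Gamma$ for each of its non-special slots $e$. It sets $z_e$ at its special slots so that
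\begin{equation}\label{eq:balance}
\sum_{e\in\Lv(h)\text{ owned by }v}z_e=w_v^h\qquad\text{for all $h=(H,P)$ with $v\in V(H)$.}
\end{equation}
By \eqref{eq:special}, each equation contains exactly one special slot, and each special slot of $v$ occurs in exactly one equation.

For each $h=(H,P)$ and $j=0,\dots,3\ell$ in turn, the owner $v_j$, if it is an agent, computes
\[
y_{h,j}=\begin{cases}z_{h,j}+y_{h,j-1}&\text{if the slot $(h,j)$ is open,}\\ z_{h,j}&\text{otherwise.}\end{cases}
\]
A slot is \emph{open} if its owner is an agent and either $1\le j\le2\ell$ and $v_j$ accepts $h$, or $j>2\ell$ and $v_j$ agrees with $H$. If $j<3\ell$ and $v_{j+1}\in\Nb_G(v_j)$, the owner sends $y_{h,j}$ to $v_{j+1}$. The receiver outputs $\sum_h y_{h,3\ell}$.
\end{algo}

The owner of an open slot agrees with $H$, so $v_{j-1}$ is its neighbor in $G$ and $y_{h,j-1}$ has indeed arrived.

\subsection{The Optimization Algorithm}
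Fix a public $x_1\in\X$ and step sizes $\alpha_k>0$ with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Let $\mathcal P_\X$ denote projection onto $\X$.

\begin{algo}[Optimization on a hidden network]\label{alg:opt}
At iteration $k=1,2,\dots$, the agents run $\textsc{Sum}(r)$ for every $r\in\U$, over $\Gamma=(\mathbb R/2k\mathbb Z)^D$, on the inputs $\nabla f_v(x_k)$ reduced modulo $2k$. Each agent takes the representative $g_k\in[-k,k)^D$ of its output and sets
\[
x_{k+1}=\mathcal P_\X[x_k-\alpha_kg_k].
\]
\end{algo}

\begin{remark}[Complexity]
A summation takes $O(N)$ rounds. Algorithm~\ref{alg:sum} has at most $|\GG|\,q^{t\binom Nt}$ hypotheses, each costing $O(N^2)$ elements of $\Gamma$. For fixed $t$ the communication is thus $2^{\mathrm{poly}(N)}$ elements per iteration. This is far more than the algorithm of \cite{GV} needs, and that algorithm uses private links only once. If the network is public, a single \textsc{Collect} on a spanning tree can replace $\textsc{Sum}(r)$.
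\end{remark}

\section{Convergence Analysis and Privacy Results}\label{sec:res}

\subsection{Convergence Analysis}

\begin{lemma}\label{le:correct}
If $r$ is an agent, then $\textsc{Sum}(r)$ outputs $\sigma$ in every execution.
\end{lemma}
\begin{proof}
For small networks this holds because \textsc{Move} preserves the total and $r$ has at least $t+1$ neighbors.

Consider Algorithm~\ref{alg:sum}. All agents agree with $G$, and each $T_{G,B}$ is a spanning tree of $G$. The tags $\rho_{G,B}(u)$ are therefore the values of a polynomial $P^*_B\in\PP$, namely the sum of the polynomials drawn by the agents. So every agent accepts $h^*=(G,P^*)$.

The output is the sum of $z_{h,j}$ over the slots $(h,j)$ such that all later slots of $h$ are open. We claim that these slots form $\Lv(h^*)$. Openness of $(h,i)$ requires $\Nb_G(v_i)=\Nb_H(v_i)$, and for $i>2\ell$ it requires nothing else. This gives (L1). If $j<2\ell$ and (L1) holds, then $H=G$, and $v_i$ accepts $h$ exactly when $P(v_i)=P^*(v_i)$. This gives (L2) and proves the claim. All these slots are owned by agents, so by \eqref{eq:balance} the output is $\sum_vw_v^{h^*}=\sigma$.
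\end{proof}

\begin{theorem}\label{th:conv}
Under Assumptions~\ref{as:obj} and~\ref{as:net}, the iterates of Algorithm~\ref{alg:opt} are common to all agents, depend on the instance only through $f$, and converge to a minimizer in every execution.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:correct}, $g_k\equiv\nabla f(x_k)$ modulo $2k$, which gives the first two claims by induction. A differentiable convex function has a continuous gradient, so $L=\max_\X\|\nabla f\|$ is finite. For $k>L$ we have $g_k=\nabla f(x_k)$, and the usual projected gradient inequality holds for every minimizer $x^*$:
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_k(f(x_k)-f^*)+\alpha_k^2L^2.
\]
Hence $\|x_k-x^*\|$ converges and $\sum_k\alpha_k(f(x_k)-f^*)<\infty$. Since $\sum_k\alpha_k=\infty$ and $\X$ is compact, a subsequence tends to a minimizer. Taking that minimizer as $x^*$ shows that the whole sequence tends to it.
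\end{proof}

If a bound on $L$ is public, a fixed modulus gives exact gradients from the start. Any centralized gradient method with query points in $\X$ can then be used, with its iteration count unchanged.

\subsection{Privacy Guarantees}

We now state the main result, followed by the property of summation on which it rests.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:obj} and~\ref{as:net}, Algorithm~\ref{alg:opt} is perfectly private in the sense of Definition~\ref{def:priv}.
\end{theorem}

\begin{theorem}\label{th:sum}
Under Assumption~\ref{as:net}, the law of the view of a coalition $\A$ in $\textsc{Sum}(r)$ is determined by the public data, the pairs $(\Nb_G(a),s_a)$ for $a\in\A$, and, only when $r\in\A$, the total $\sigma$.
\end{theorem}

Fix $G$ and $\A$. In every step, whether $v$ sends a given message to $a\in\A$ depends only on public data and on whether $v\in\Nb_G(a)$. So only the contents of messages matter. Call a step \emph{blank} if, given everything before it, the messages from good agents to $\A$ are independent and uniform, and independent of the coalition's random choices. The coalition can generate its view of a blank step from its own data.

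We repeatedly use the following \emph{triangular rule}. Let $Y_1,\dots,Y_n$ be independent and uniform, and let $F_i$ be a function of $Y_1,\dots,Y_{i-1}$. Then the variables $F_i\pm Y_i$ are independent and uniform.

\begin{lemma}\label{le:steps}
Fix the coalition's inputs, and condition on its random choices and on all masks on links incident to $\A$.
\begin{enumerate}[label=(\alph*),nosep]
\item In \textsc{Share} with fixed inputs, $(\hat s_v)_{v\in\A'}$ is uniform subject to $\sum_{v\in\V}\hat s_v=\sigma$. Its law thus depends on the good inputs only through their sum. If that sum is instead uniform, the $\hat s_v$, $v\in\A'$, are independent and uniform.
\item In $\textsc{Collect}(T,u)$, the results computed by good agents other than $u$ are independent and uniform, provided that $u$ is good or the sum of the good inputs is uniform.
\item In $\textsc{Move}(W)$, let $W$ contain a good agent $u$. Then the pieces sent by good agents and the new values of the good agents in $W\setminus\{u\}$ are independent and uniform.
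\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the spanning tree argument of \cite{GV,GKC}. Root a spanning tree of the connected graph $G-\A$ at any good agent. Condition on all masks except those sent from a child to its parent in this tree. For a non-root $v$, the value $\hat s_v$ is minus its own such mask, plus those of its children, plus a constant. By the triangular rule these values are independent and uniform. The value at the root is determined by the total. Averaging over a uniform total gives the last claim.

In (b), either condition makes the values $\hat s_v$, $v\in\A'\setminus\{u\}$, independent and uniform. The result at $v$ is $\hat s_v$ plus a function of the values at greater depth, so the triangular rule applies.

In (c), the same values are independent and uniform. Splitting a uniform element uniformly gives independent uniform pieces. The new value of a good $w\in W\setminus\{u\}$ is $\hat s_w$ plus a function of the pieces, so the rule applies again.
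\end{proof}

The next two lemmas concern Algorithm~\ref{alg:sum}, where $|\A'|\ge t+1$. Both use the following fact about $H\in\GG$:
\begin{equation}\label{eq:roster}
\text{if all good agents agree with $H$, then $V(H)=\V$.}
\end{equation}
Indeed, every adversary has a good neighbor in $G$, so $\V\subseteq V(H)$. No edge of $H$ joins $\A'$ to $V(H)\setminus\V$. As $H-\A$ is connected, $V(H)\setminus\V$ is empty.

\begin{lemma}\label{le:blank}
Phase 1 is blank.
\end{lemma}
\begin{proof}
Different pairs $(H,B)$ use independent randomness, so fix one. Let $\pi=\sum_{v\in\A'}p_v$. We claim that the coordinates $\pi(u)$, $u\in V(H)\setminus\A'$, are independent and uniform. It suffices to find one good agent whose vector has this property. There are three cases.

\emph{Some good agent outside $B$ disagrees with $H$.} Its whole vector is uniform.

\emph{All good agents outside $B$ agree with $H$, but a good $v\in B$ disagrees.} Since $|\A'|>|B|$, there is a good agent $u_0\notin B$. It agrees with $H$, so $u_0\in V(H)\setminus B$. Because $\lambda_{u_0}\ne0$, the coordinates of $p_v$ other than $u_0$ are independent and uniform.

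\emph{All good agents agree with $H$.} By \eqref{eq:roster}, $V(H)\setminus\A'=\A$. A uniform polynomial in $\PP$ takes independent uniform values at any $t$ or fewer nonzero points.

This proves the claim. Given all vectors $p_v$, the runs of \textsc{Collect} are independent. By Lemma~\ref{le:steps}(b), a run with a good root sends independent uniform messages to $\A$, whatever its inputs. By part (a), the view in a run with any other root $u$ depends on the good inputs only through $\pi(u)$. Averaging over these independent uniform coordinates and applying part (b) to each run completes the proof.
\end{proof}

\begin{lemma}\label{le:reject}
In every execution with $r\in\V$, each hypothesis other than $h^*$ is rejected by some good agent. If $r$ is absent, every hypothesis is rejected by some good agent.
\end{lemma}
\begin{proof}
Suppose that all good agents accept $(H,P)$. By \eqref{eq:roster}, $V(H)=\V$, so $r\in\V$.

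Suppose that $H\ne G$. Then the number $d$ of agents that disagree with $H$ satisfies $1\le d\le t$, and all of them lie in $\A$. Choose $B$ with $\A\subseteq B\subset\V$ and $|B|=t$. Every edge of $T_{H,B}$ has an end outside $B$. That end agrees with $H$, so the edge lies in $G$. Thus $T_{H,B}$ is a spanning tree of $G$, and $\rho_{H,B}=\sum_vp_v$. It follows that
\[
\Lambda_{H,B}(\rho_{H,B})=d\ne0\quad\text{in }\mathbb F_q.
\]
But $\Lambda_{H,B}$ reads only tags of agents outside $B$. These agents are good, so their tags are values of $P_B$, on which $\Lambda_{H,B}$ vanishes. This is a contradiction.

Hence $H=G$. For every $B$, the polynomials $P_B$ and $P_B^*$ coincide at the $t+1$ or more good labels, so $P=P^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
\emph{Small networks.} The runs for different sets $W$ are independent. Each $W$ contains a good agent, so $\textsc{Move}(W)$ is blank by Lemma~\ref{le:steps}(c). If $r$ is good, the coalition receives nothing more. Let $r\in\A$. Given the view so far, the new values of the good agents in $W$ are uniform subject to all new values in $W$ adding up to $\sigma$. The coalition receives those indexed by $\Nb_G(r)$. This describes its view in terms of the stated data.

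\emph{Large networks.} Phase 1 is blank by Lemma~\ref{le:blank}. Phase 2 is blank because it transmits only masks. It remains to find the law of the messages received in Phase 3.

Condition on all of Phase 1, on the masks of Phase 2 on links incident to $\A$, and on all random choices of the coalition. This fixes $h^*$ (if $r\in\V$), the set of open slots, and the coalition's values $w_a^h$ and $z_e$. The vectors $(w_v^h)_{v\in\A'}$ are now independent for different $h$. By Lemmas~\ref{le:reject} and~\ref{le:steps}(a), each is uniform on $\Gamma^{\A'}$, with one exception when $r\in\V$: the vector for $h^*$ is uniform subject to $\sum_{v\in\V}w_v^{h^*}=\sigma$.

Let $\mathbf z$ and $\mathbf y$ list the values $z_e$ and $y_e$ at the slots owned by good agents. Let $\mathbf w$ be obtained from $\mathbf z$ by replacing the entry at each special slot, of hypothesis $h$ and owner $v$, by $w_v^h$. By \eqref{eq:special} and \eqref{eq:balance}, the map $\mathbf w\mapsto\mathbf z$ is given by a triangular integer matrix with unit diagonal. Up to a fixed translation, so is the map $\mathbf z\mapsto\mathbf y$. Such maps carry the uniform law on a coset to the uniform law on its image.

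If $r$ is absent, $\mathbf w$ and hence $\mathbf y$ are uniform without constraint. If $r\in\V$, the proof of Lemma~\ref{le:correct} shows that $\sum_vw_v^{h^*}$ is identically equal to the output of $r$. So $\mathbf y$ is uniform subject to the single equation
\begin{equation}\label{eq:out}
\sum_hy_{h,3\ell}=\sigma.
\end{equation}

If $r$ is good, the entry $y_{h^*,3\ell}$ of $\mathbf y$ occurs in \eqref{eq:out} and is never sent. The messages received by $\A$ are then independent and uniform, just as when $r$ is absent.

If $r\in\A$, the left side of \eqref{eq:out} is a sum of some of the coalition's values $z_e$ and some of the messages it receives from good agents. Which terms occur depends only on which of the coalition's own slots are open, and this is determined by its neighbor lists and tags. At least one message occurs, namely the one sent from the last good slot of $h^*$. The received messages are therefore uniform subject to an equation that the coalition can write down from its earlier view and $\sigma$.

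In every case the conditional law depends on the conditioning only through the coalition's view. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take two instances that match on $\A$ and have the same aggregate. By Theorem~\ref{th:conv} they have the same deterministic iterates $x_k$. In each summation, the coalition's inputs $\nabla f_a(x_k)$ and the total $\nabla f(x_k)$ are then the same in both instances. By Theorem~\ref{th:sum}, so is the law of the view of that summation. The summations are independent, so the laws of the entire views are equal.
\end{proof}

\subsection{Privacy of the Aggregate}

Algorithm~\ref{alg:opt} reveals gradients of $f$. The algorithm of \cite{GV} can also expose $f$, as noted in Remarks 4 and 5 there. Under (A) this can be avoided.

\begin{theorem}\label{th:min}
Let Assumptions~\ref{as:obj} and~\ref{as:net}(A) hold. Suppose that $f$ is $\mu$-strongly convex and $\|\nabla f\|\le L$ on $\X$, for public $\mu,L>0$. For every $\epsilon>0$ there is an algorithm that is $\epsilon$-private given the minimizer, and whose common iterates satisfy $\|x_k-x^*\|\le(1+\sqrt D)\,2^{-k}$ in every execution.
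\end{theorem}

We first show how to evaluate a function of a sum without revealing the sum. With a known set of agents one could use the protocol of \cite{BGW}. To keep that set hidden, we combine Theorem~\ref{th:sum} with the resharing technique of Laur, Willemson and Zhang \cite{LWZ}.

\begin{lemma}\label{le:func}
Assume (A). Let $Z$ be a finite Abelian group and $\phi:Z\to Y$ a public map to a finite set. For inputs $s_v\in Z$ and a label $r$, there is a protocol that delivers $\phi(\sigma)$ to $r$ if $r\in\V$. The law of a coalition's view is determined by its inputs, its neighbor lists and, when $r\in\A$, the value $\phi(\sigma)$.
\end{lemma}
\begin{proof}
Each agent splits $s_v$ uniformly into terms $s_{v,B}$, one for each $t$-subset $B$ of $\U$. For every $B$ and every label $u\notin B$, the agents use $\textsc{Sum}(u)$ to deliver $\sigma_B=\sum_vs_{v,B}$.

Next they work in the group of functions $Z\to\mathbb F_2$. The receiver starts with the indicator of $0$, and all other agents start with the zero function. For each $B$ in turn they run $\textsc{Move}(\U\setminus B)$, which is allowed because all degrees exceed $t$. Each agent outside $B$ then translates its function by $\sigma_B$. Agents in $B$ hold zero, so this translates the total. If $r\in\V$, the final total is the indicator of $\sum_B\sigma_B=\sigma$. Each agent applies the linear map $\mathbb F_2^Z\to\mathbb F_2^Y$ that sends the indicator of $c$ to the indicator of $\phi(c)$. A last $\textsc{Sum}(r)$ delivers the indicator of $\phi(\sigma)$.

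For privacy, fix a $t$-set $B_0\supseteq\A$. No adversary is a receiver of $\sigma_{B_0}$. The other $\sigma_B$ are independent and uniform, and independent of the coalition's terms. By Theorem~\ref{th:sum}, the law of the view of the first part is determined by the coalition's own data. Each $\U\setminus B$ contains a good agent since $S>2t$, so each \textsc{Move} is blank. Finally, apply Theorem~\ref{th:sum} to the last summation, conditionally on everything before it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:min}]
At each stage we compute a very accurate minimizer and cover its error with noise, as in the private approximations of Feigenbaum et al.\ \cite{FIM}. For $k\ge1$ put
\[
m_k=\lceil2^{k+1}D/\epsilon\rceil,\qquad \eta_k=2^{-k}/m_k,\qquad \gamma_k=\frac{\mu\eta_k^2}{2(N+1)}.
\]
Fix a public point $x_0\in\X$ and a public finite $(\gamma_k/L)$-net $\X_k\subseteq\X$.

The input of agent $v$ has two parts. One is a fresh uniform vector in $(\mathbb Z/m_k\mathbb Z)^D$. The other is the table of integers $\lfloor(f_v(x)-f_v(x_0))/\gamma_k\rfloor$, $x\in\X_k$. Entries of the summed table have absolute value at most $L\operatorname{diam}(\X)/\gamma_k+N$. We reduce the tables modulo a public integer greater than twice this bound, so the summed table can be recovered.

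Let $u_k$ be the first point of $\X_k$ that minimizes the summed table. Let $\xi_k\in\{0,\dots,m_k-1\}^D$ represent the sum of the random vectors. Using Lemma~\ref{le:func} for every $r$, with the same inputs, all agents obtain
\[
o_k=\eta_k\big(\lfloor u_k/\eta_k\rfloor+\xi_k\big),
\]
where the floor is taken in each coordinate. They set $x_k=\mathcal P_\X[o_k]$.

Rounding the tables costs at most $N\gamma_k$ in function value, and passing to the net costs at most $\gamma_k$. By strong convexity,
\[
\tfrac\mu2\|u_k-x^*\|^2\le f(u_k)-f^*\le(N+1)\gamma_k,
\]
so $\|u_k-x^*\|\le\eta_k$. Each coordinate of $o_k-u_k$ has absolute value at most $m_k\eta_k=2^{-k}$. The error bound follows because projection is nonexpansive.

Now take two instances that match on $\A$ and have the same minimizer. Their points $u_k$ are deterministic and within $2\eta_k$ of each other. So their vectors $\lfloor u_k/\eta_k\rfloor$ differ by at most $2$ in each coordinate. The vector $\xi_k$ is uniform and independent of the coalition's inputs. Hence the two joint laws of $o_k$ and these inputs are within total variation distance $2D/m_k\le\epsilon2^{-k}$. By Lemma~\ref{le:func}, the same bound holds for the views of stage $k$. The stages are independent, and $\sum_{k\ge1}\epsilon2^{-k}=\epsilon$.
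\end{proof}

\subsection{Loss of Privacy}

Both thresholds are necessary for every algorithm, even on a public network. The proof is the classical obstruction to computing a conjunction privately \cite{BGW,CK}, written for executions of infinite length.

\begin{proposition}\label{pr:loss}
Let $G$ be connected, $S\ge2$ and $\X=[0,1]$. Consider any algorithm in which every agent's iterates converge almost surely to $x^*$ whenever $f$ is $1$-strongly convex with $|f'|\le2$ on $\X$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $G-\A$ is disconnected, there are two instances that match on $\A$ and have the same aggregate, but whose views have mutually singular laws.
\item If $S\le2t$, the algorithm is not $\epsilon$-private given the minimizer for any $\epsilon<1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (a), divide $\A'$ into two nonempty parts with no edge between them, and let $\tau$ be the view of $\A$. In (b), divide $\V$ into two coalitions, and let $\tau$ be the sequence of messages between them. For $i=1,2$, give one agent of part $i$ the objective $x^2/4-(b_i-\frac12)x$, where $b_1,b_2$ are independent fair bits. All other objectives are zero. Then $f(x)=x^2/2-(b_1+b_2-1)x$ and $x^*=b_1b_2$.

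Let $E_i$ consist of $b_i$ and the random choices of part $i$. In each round, the messages sent by part $i$ are functions of $E_i$ and the earlier portion of $\tau$. By induction, $E_1$ and $E_2$ are independent given any initial portion of $\tau$. By martingale convergence, they are independent given $\tau$.

Moreover, $\tau$ determines $b_1b_2$ almost surely. In (a), this bit is the limit of an adversary's iterates. In (b), given $\tau$, it is a function of $E_1$ and also a function of $E_2$, so it is constant. Thus, when $b_1b_2=0$, we have $\Pr(b_1=1\mid\tau)\Pr(b_2=1\mid\tau)=0$.

Write $\Pi_{b_1b_2}$ for the law of $\tau$ given the two bits. The last identity shows that $\Pi_{10}$ and $\Pi_{01}$ are mutually singular. These two instances have the same aggregate, which proves (a). In (b), privacy against the two coalitions puts both $\Pi_{01}$ and $\Pi_{10}$ within distance $\epsilon$ of $\Pi_{00}$. Hence $1\le2\epsilon$.
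\end{proof}

\section{Conclusion}
Vertex connectivity greater than $t$, the condition under which function sharing hides individual objectives, suffices to hide the objectives and the network perfectly while converging to an exact minimizer. When good agents are known to be in the majority, it also suffices to hide who takes part. For strongly convex problems it then allows everything about the aggregate except its minimizer to be hidden, up to any prescribed statistical distance. We leave open whether polynomial communication can achieve these guarantees, and whether membership can be hidden perfectly when networks with at most $2t$ agents are also candidates.

\end{document}
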